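# A Short Proof of the Dimension Walks on Generalized Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P(\mathbb S^d\times\mathbb R^k)$ be the class of continuous positive definite functions on the product of a sphere and a Euclidean space that are isotropic in each factor. Lopez de Prado, Peron and Porcu expanded the $\kappa$-th powers of three Montée operators on this class by induction, and deduced walks to lower dimensions. We derive these expansions from Taylor's formula and one lemma on radial functions. We assume only that the iterates are defined and that each dimension being lowered exceeds $2\kappa$. The original moment hypotheses are not needed.

One clause of the original theorem for the joint operator, a series for the first $\kappa$ coefficients, is false as printed. We show that this series can diverge, prove the clause when it converges absolutely at the origin, and give a formula that needs no such condition. The Descente theorems are recovered under differentiability at a single point.

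## 1 Introduction

### 1.1 Context

A dimension walk is an operator that turns positive definite functions on one space into positive definite functions on a space of another dimension. This paper concerns walks on the products $\mathbb S^d\times\mathbb R^k$, known as generalized spaces. Three uses explain the interest in them.

a) Positive definite functions on these products are the covariances of random fields indexed by the globe together with time or other Euclidean variables.

b) Repeated use of the Montée produces smooth compactly supported kernels from rough ones (Wendland, 1995).

c) The Montée also provides examples showing that differentiability theorems for positive definite functions are sharp (Trübner and Ziegel, 2017).

The last two uses require the powers of the operator, and these are our main subject.

### 1.2 Literature Review

Isotropic positive definite functions were characterized by Schoenberg (1938) on $\mathbb R^k$ and by Schoenberg (1942) on $\mathbb S^d$. Berg and Porcu (2017) treated the product of a sphere with a locally compact group.

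The Euclidean Montée and Descente are due to Matheron (1965). Modern accounts are Gneiting (2002) and Daley and Porcu (2014). The spherical operators were introduced by Beatson and zu Castell (2017), studied further by Trübner and Ziegel (2017), and carried over to $\mathbb S^d\times\mathbb R$ by Bingham and Symons (2019). Repeated integration of Gegenbauer series is also a standard topic in spectral methods (Phillips and Karageorghis, 1990; Doha, 2002).

The walks on $\mathbb S^d\times\mathbb R^k$ are due to Lopez de Prado, Peron and Porcu (2022), cited below as [LPP]. We know of no proof of their expansions other than theirs.

### 1.3 The Problem, and Our Contribution

The central result of [LPP], Theorem 4.10, expands the $\kappa$-th power of an operator $I_3$ that lowers both dimensions. Their Theorems 4.3 and 4.9 do the same for the operators $I_1$ and $I_2$ that lower one dimension each. Each theorem has its own induction on $\kappa$. For $I_1$ and $I_3$, the induction carries a recursively defined array of coefficients, which is estimated through ratios of Gamma functions.

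We replace these computations with three observations.

1. The array lists the Gegenbauer coefficients of a Taylor polynomial. This gives $I_1^\kappa$ in one step, and the estimates follow because integration is bounded on $C[-1,1]$.
2. For a fixed spherical argument, $I_2^\kappa$ acts on a single radial function with a signed Schoenberg measure. Fatou's lemma supplies the moments that were previously assumed.
3. Radial integration commutes with bounded operators on $C[-1,1]$. The theorem for $I_3^\kappa$ is therefore the composition of the other two.

Some printed statements need correction, and Remark 4.8 lists the differences. Section 2 gives the background and Section 3 the operators. The results are stated in Section 4 and proved in Appendix A. No result of [LPP] is used.

## 2 Notations and Background

For integers $d,k\ge1$, the class $\mathcal P(\mathbb S^d\times\mathbb R^k)$ consists of the continuous $\varphi:[-1,1]\times[0,\infty)\to\mathbb R$ for which $\varphi(\langle\xi,\xi'\rangle,\|y-y'\|)$ is a positive definite kernel on $\mathbb S^d\times\mathbb R^k$. The classes $\mathcal P(\mathbb S^d)$ and $\mathcal P(\mathbb R^k)$ are defined in the same way with one factor.

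Put $\lambda=(d-1)/2$. We write $C_n^\alpha$ for the Gegenbauer polynomials, with $C_0^0=1$ and $C_n^0(\cos\theta)=(2/n)\cos n\theta$ for $n\ge1$. By Theorem 3.3 of Berg and Porcu (2017), $\varphi\in\mathcal P(\mathbb S^d\times\mathbb R^k)$ if and only if

$$
\varphi(x,t)=\sum_{n=0}^\infty f_n(t)C_n^\lambda(x),\qquad f_n\in\mathcal P(\mathbb R^k),\qquad \sum_{n=0}^\infty f_n(0)C_n^\lambda(1)<\infty. \tag{2.1}
$$

By Schoenberg (1938), $f_n\in\mathcal P(\mathbb R^k)$ if and only if

$$
f_n(t)=\int\Omega_k(tr)\,dF_n(r) \tag{2.2}
$$

for a finite nonnegative measure $F_n$ on $[0,\infty)$, called its Schoenberg measure. Here $\Omega_k(t)$ is the mean of $\cos(t\omega_1)$ over the unit vectors $\omega\in\mathbb R^k$. Integrals in $r$ run over $[0,\infty)$, and negative powers of $r$ equal $+\infty$ at $r=0$.

### 2.1 Some Useful Facts

The functions $\Omega_k$ are normalized Bessel functions and satisfy

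$$
|\Omega_k|\le1=\Omega_k(0),\qquad \Omega_k'(t)=-\frac tk\,\Omega_{k+2}(t). \tag{2.3}
$$

In particular, $|f_n(t)|\le f_n(0)$. We have $\Omega_1=\cos$, while $\Omega_k$ vanishes at infinity for $k\ge2$. In both cases the mean of $\Omega_k$ over $[0,S]$ tends to $0$ as $S\to\infty$.

The following identities hold for $\alpha\ge0$ (Szegő, 1959, §4.7 and §7.33):

$$
\|C_n^\alpha\|_\infty=C_n^\alpha(1)=(-1)^nC_n^\alpha(-1),\qquad (C_{n+1}^\alpha)'=\delta_\alpha C_n^{\alpha+1}, \tag{2.4}
$$

where $\delta_\alpha=2\alpha$ for $\alpha>0$ and $\delta_0=2$, and

$$
L_\alpha C_n^\alpha=n(n+2\alpha)C_n^\alpha,\qquad L_\alpha y:=-(1-x^2)y''+(2\alpha+1)xy'. \tag{2.5}
$$

The $C_n^\alpha$ are orthogonal for the integrable weight $(1-x^2)^{\alpha-1/2}$. Hence each Gegenbauer coefficient is a bounded linear functional on $C[-1,1]$.

Finally, (2.1), (2.2) and (2.4) give

$$
\varphi(x,t)=\int\Omega_k(tr)\,dM_x(r),\qquad M_x:=\sum_{n=0}^\infty C_n^\lambda(x)F_n,\qquad |M_x|\le M_1, \tag{2.6}
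$$

where $M_1$ is a finite nonnegative measure.

## 3 An Account of Montée and Descente Operators

On the sphere, the Descente differentiates in $x$ and the Montée integrates from $-1$. In Euclidean space they are, up to normalization, $f\mapsto f'(t)/t$ and

$$
Jf(t):=\lim_{T\to\infty}\int_t^T vf(v)\,dv .
$$

We say that $J^\kappa f$ *exists* if the $\kappa$ successive limits exist and are finite.

### 3.1 The Operators on Generalized Spaces

Let $J$ act on the second variable. The operators of [LPP] are

$$
D_1\varphi=\varphi_x,\qquad D_2\varphi(x,t)=\frac{\varphi_t(x,t)}{t\,\varphi_{tt}(1,0)},
$$

$$
I_1\varphi(x,t)=\int_{-1}^x\varphi(u,t)\,du,\qquad I_2\varphi=\frac{J\varphi}{J\varphi(1,0)},\qquad I_3\varphi=JI_1\varphi .
$$

Derivatives at $t=0$ refer to the even extension in $t$, and $D_2\varphi$ is extended to $t=0$ by continuity.

In [LPP], $I_3\varphi$ is defined when $v\varphi(u,v)$ is integrable on $[-1,1]\times[0,\infty)$. The limit defining $JI_1\varphi$ is then uniform in $x$, and this is all we use. We say that $I_3^\kappa\varphi$ is *defined* if each of the $\kappa$ applications of $I_3$ is defined.

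## 4 Dimension Walks within the Class $\mathcal P(\mathbb S^d\times\mathbb R^k)$

Throughout this section $\varphi\in\mathcal P(\mathbb S^d\times\mathbb R^k)$, with $f_n$ and $F_n$ as in (2.1) and (2.2).

### 4.1 Descente Operators

**Theorem 4.1.**

(a) *If $\varphi(\cdot,0)$ has a finite left derivative at $1$, then $D_1\varphi$ exists everywhere and belongs to $\mathcal P(\mathbb S^{d+2}\times\mathbb R^k)$.*

(b) *If $\varphi_{tt}(1,0)$ exists and is nonzero, then $D_2\varphi$ exists everywhere and belongs to $\mathcal P(\mathbb S^d\times\mathbb R^{k+2})$.*

### 4.2 Montée Operators

Fix an integer $\kappa\ge1$. For $d>2\kappa$, put

$$
\mu=\lambda-\kappa,\qquad \tau=(\delta_{\lambda-1}\delta_{\lambda-2}\cdots\delta_{\lambda-\kappa})^{-1}.
$$

Let $Q_i$ be the Taylor polynomial of degree $\kappa-1$ of $C_{i+\kappa}^\mu$ at $-1$. We define numbers $\chi_i^{n,\kappa}$ by

$$
Q_i=(-1)^{i+1}\sum_{n=0}^{\kappa-1}\chi_i^{n,\kappa}C_n^\mu. \tag{4.1}
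$$

The first result concerns the spherical factor.

**Theorem 4.2.** *Let $d>2\kappa$. Then $|\chi_i^{n,\kappa}|\le\Upsilon C_i^\lambda(1)$ for a constant $\Upsilon=\Upsilon(d,\kappa)$, and*

$$
I_1^\kappa\varphi(x,t)=\sum_{n=0}^\infty\tilde f_n(t)C_n^\mu(x),\qquad
\tilde f_n=\begin{cases}\tau\sum_{i=0}^\infty(-1)^i\chi_i^{n,\kappa}f_i,&n<\kappa,\\[2pt] \tau f_{n-\kappa},&n\ge\kappa.\end{cases} \tag{4.2}
$$

*All these series converge absolutely and uniformly. The terms with $n\ge\kappa$ sum to a member of $\mathcal P(\mathbb S^{d-2\kappa}\times\mathbb R^k)$. The numbers $\chi_i^{n,\kappa}$ are determined by the recursion*

$$
\begin{aligned}
\chi_i^{n,\kappa}&=\chi_i^{n-1,\kappa-1},\qquad 1\le n<\kappa,\\
\chi_i^{0,\kappa}&=\sum_{j=1}^{\kappa-1}(-1)^{j+1}\chi_i^{j-1,\kappa-1}C_j^\mu(1)-(-1)^\kappa C_{i+\kappa}^\mu(1).
\end{aligned} \tag{4.3}
$$

We turn to the Euclidean factor. For $k>2\kappa$, put

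$$
\rho=\prod_{j=1}^\kappa(k-2j),\qquad g_n^\kappa(t)=\int\Omega_{k-2\kappa}(tr)\,r^{-2\kappa}\,dF_n(r).
$$

By (2.2), $g_n^\kappa\in\mathcal P(\mathbb R^{k-2\kappa})$ whenever $g_n^\kappa(0)<\infty$.

**Theorem 4.3.** *Let $k>2\kappa$, and suppose that $J^\kappa\varphi(x,\cdot)$ exists for every $x$. Then $N:=\sum_n g_n^\kappa(0)C_n^\lambda(1)$ is finite, and*

$$
J^\kappa\varphi(x,t)=\rho\sum_{n=0}^\infty g_n^\kappa(t)C_n^\lambda(x) \tag{4.4}
$$

*belongs to $\mathcal P(\mathbb S^d\times\mathbb R^{k-2\kappa})$. If $\varphi\not\equiv0$, then $N>0$, and $I_2^\kappa\varphi=N^{-1}\sum_n g_n^\kappa C_n^\lambda$ belongs to the same class.*

The main theorem combines the two walks.

**Theorem 4.4.** *Let $d,k>2\kappa$, and suppose that $I_3^\kappa\varphi$ is defined. Then every $g_n^\kappa$ belongs to $\mathcal P(\mathbb R^{k-2\kappa})$, and*

$$
I_3^\kappa\varphi(x,t)=J^\kappa I_1^\kappa\varphi(x,t)=\sum_{n=0}^\infty h_n(t)C_n^\mu(x),\qquad h_n=J^\kappa\tilde f_n. \tag{4.5}
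$$

*The $h_n$ are continuous and bounded, and the series converges absolutely and uniformly. Moreover:*

(a) *For $n\ge\kappa$ we have $h_n=\tau\rho\,g_{n-\kappa}^\kappa$. The corresponding terms of (4.5) sum to a member of $\mathcal P(\mathbb S^{d-2\kappa}\times\mathbb R^{k-2\kappa})$.*

(b) *For $n<\kappa$ we have*

$$
h_n(t)=\tau\rho\sum_{i=0}^\infty(-1)^i\chi_i^{n,\kappa}g_i^\kappa(t),\qquad t\ge0, \tag{4.6}
$$

*provided this series converges absolutely at $t=0$. It does so if $\kappa=1$, or if $\sum_i g_i^\kappa(0)C_i^\lambda(1)<\infty$.*

Subtracting the first $\kappa$ terms of (4.2) or (4.5) gives the following at once.

**Corollary 4.5.** *Under the assumptions of Theorem 4.2, there is a bounded continuous function $H$, polynomial of degree less than $\kappa$ in $x$, such that $H+I_1^\kappa\varphi\in\mathcal P(\mathbb S^{d-2\kappa}\times\mathbb R^k)$. Under those of Theorem 4.4, there is such an $H$ with $H+I_3^\kappa\varphi\in\mathcal P(\mathbb S^{d-2\kappa}\times\mathbb R^{k-2\kappa})$.*

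The results above do not depend on the sign of $\chi_i^{n,\kappa}$, but the *quasi* Montée operators of [LPP] do. The sign is computed there for $\kappa\le2$. Definition (4.1) gives it for all $\kappa$.

**Proposition 4.6.** *Let $d>2\kappa$. Write $\Lambda_n=n(n+2\mu)$ and $(1+x)^{\kappa-1}=\sum_{n<\kappa}\beta_nC_n^\mu(x)$. Then, for $n<\kappa$,*

$$
\chi_i^{n,\kappa}=\frac{\beta_n}{\beta_{\kappa-1}}\cdot\frac{\Lambda_{i+\kappa}-\Lambda_{\kappa-1}}{\Lambda_{i+\kappa}-\Lambda_n}\;C_{i+1}^{\lambda-1}(1)\ \ge\ 0. \tag{4.7}
$$

**Corollary 4.7.** *Let $d>2\kappa$. For the claims about $I_3$, also assume that $k>2\kappa$ and that $I_3^\kappa\varphi$ is defined.*

(a) *For $n<\kappa$, split the series for $\tilde f_n$ as $p_n-q_n$, according to whether $i$ is even or odd. Then $p_n,q_n\in\mathcal P(\mathbb R^k)$. Replacing these $\tilde f_n$ in (4.2) by $A_np_n-B_nq_n$, with any $A_n\ge0\ge B_n$, gives a member of $\mathcal P(\mathbb S^{d-2\kappa}\times\mathbb R^k)$. If the series (4.6) converge absolutely at $0$, the same holds for the coefficients $h_n$ of $I_3^\kappa\varphi$, with $k-2\kappa$ in place of $k$.*

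(b) *If $\varphi$ is even in $x$, then $I_1^\kappa\varphi\in\mathcal P(\mathbb S^{d-2\kappa}\times\mathbb R^k)$ and $I_3^\kappa\varphi\in\mathcal P(\mathbb S^{d-2\kappa}\times\mathbb R^{k-2\kappa})$.*

**Remark 4.8 (comparison with [LPP]).** Theorem 4.1 corresponds to their Theorems 4.1 and 4.2. Theorems 4.2, 4.3 and 4.4 correspond to their Theorems 4.3, 4.9 and 4.10. Corollary 4.5 gives their Corollaries 4.4 and 4.12, and Corollary 4.7(a) gives their Theorems 4.7 and 4.13. The differences are as follows.

1. *Moments.* We assume none. Their Theorem 4.10, for instance, assumes
$$
\sum_n g_n^\nu(0)<\infty,\qquad \sum_n g_n^\nu(0)C_{n+\nu}^{\lambda-\nu}(1)<\infty,\qquad 1\le\nu\le\kappa. \tag{4.8}
$$
2. *Existence.* Integrability is part of their definitions of $I_2$ and $I_3$, and it does not follow from the moment conditions. For $k=3$ and $\varphi=\Omega_3(t)$, one has $v\varphi(x,v)=\sin v$. See also Remark A.2.
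3. *The series (4.6).* They assert it without a proviso. Example 4.9 shows that this is false. The formula $h_n=J^\kappa\tilde f_n$, which sums over $i$ before integrating, needs no proviso.
4. *The Descente $D_1$.* Their Theorem 4.1 omits differentiability at $x=1$. It is needed, since $\arcsin x$ is positive definite on every sphere.
5. *Misprints.* In their constants $\tau$ and $\gamma=\tau\rho$, the indices of $\delta$ are too large by one: for $d=5$, $I_1 1=\frac12(C_1^1+2)$. The last sign in (4.3), the target class of $D_2$ and the sign of $\varphi_{tt}(1,0)$ are those of their proofs, which differ from their statements. The class of $g_n^\kappa$ is $\mathcal P(\mathbb R^{k-2\kappa})$, as in their (4.2).

**Example 4.9.** Take $d=k=5$ and $\kappa=2$. With $m$ running over $2,4,8,\dots$, put

$$
K_m=\frac{C_m^1}{m+1}+\frac{C_{m+1}^1}{m+2},\qquad e_m(t)=e^{-t^2/(2m^3)},\qquad \varphi(x,t)=\sum_m m^{-6}e_m(t)K_m'(x).
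$$

Then $\varphi\in\mathcal P(\mathbb S^5\times\mathbb R^5)$, $I_3^2\varphi$ is defined, and (4.8) holds. Yet the series (4.6) with $n=1$ diverges for every $t$.

## Appendix A

**Proof of Theorem 4.1.** We use the classical Fatou argument for characteristic functions. For the resulting moment conditions, compare Gneiting (1999, Lemma 3) and Trübner and Ziegel (2017, Lemma 2.1). We have

$$
\frac{\varphi(1,0)-\varphi(x,0)}{1-x}=\sum_n f_n(0)\frac{C_n^\lambda(1)-C_n^\lambda(x)}{1-x},\qquad
\frac{\varphi(1,0)-\varphi(1,t)}{t^2}=\int\frac{1-\Omega_k(tr)}{t^2}\,dM_1(r),
$$

with nonnegative summands and integrand. Let $x\uparrow1$ in case (a), and $t\downarrow0$ in case (b). Fatou's lemma gives, respectively,

$$
\sum_n f_{n+1}(0)C_n^{\lambda+1}(1)<\infty,\qquad \int r^2\,dM_1(r)<\infty.
$$

These bounds justify differentiating (2.1) and (2.6):

$$
\varphi_x=\delta_\lambda\sum_n f_{n+1}(t)C_n^{\lambda+1}(x),\qquad
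-\frac{\varphi_t}{t}=\frac1k\sum_n C_n^\lambda(x)\int\Omega_{k+2}(tr)\,r^2\,dF_n(r).
$$

By (2.1) and (2.2), the right-hand sides lie in the stated classes. The second takes the value $-\varphi_{tt}(1,0)$ at $(1,0)$. This number is therefore positive, and dividing by it gives $D_2\varphi$. ∎

**Proof of Theorem 4.2.** By (2.4), the $\kappa$-th derivative of $\tau C_{i+\kappa}^\mu$ is $C_i^\lambda$. Taylor's formula at $-1$ thus reads

$$
I_1^\kappa C_i^\lambda=\tau\,(C_{i+\kappa}^\mu-Q_i)=\tau\,C_{i+\kappa}^\mu+\tau(-1)^i\sum_{n<\kappa}\chi_i^{n,\kappa}C_n^\mu. \tag{A.1}
$$

The left-hand side has supremum norm at most $2^\kappa C_i^\lambda(1)$. Let $\ell_n$ be the functional that extracts the coefficient of $C_n^\mu$. Applying it to (A.1) for $n<\kappa$ gives

$$
\tau|\chi_i^{n,\kappa}|\le2^\kappa\|\ell_n\|\,C_i^\lambda(1).
$$

Evaluating (A.1) at $x=1$ then gives $C_{i+\kappa}^\mu(1)=O(C_i^\lambda(1))$.

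Now multiply (A.1) by $f_i(t)$ and sum over $i$. Every series that arises is dominated by a constant multiple of $\sum_i f_i(0)C_i^\lambda(1)$. Since $I_1^\kappa$ is bounded, the left-hand sides sum to $I_1^\kappa\varphi$. This proves (4.2) and its convergence, and (2.1) gives the claim about the terms with $n\ge\kappa$.

For the first line of (4.3), differentiate (A.1) and compare it with (A.1) for $\kappa-1$. For the second, set $x=-1$. ∎

For $\kappa=1$ this is the argument of Beatson and zu Castell (2017, Theorem 2.2).

The next lemma is known for nonnegative measures (Gneiting, 2002; Daley and Porcu, 2014). We also need signed measures and improper integrals, so we prove it.

**Lemma A.1.** *Let $k>2\kappa$, let $F$ be a finite signed measure on $[0,\infty)$, and let $f(t)=\int\Omega_k(tr)\,dF(r)$. Suppose that $J^\kappa f$ exists. If $F\ge0$, then $\int r^{-2\kappa}\,dF<\infty$. Whenever $\int r^{-2\kappa}\,d|F|<\infty$,*

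$$
J^\kappa f(t)=\rho\int\Omega_{k-2\kappa}(tr)\,r^{-2\kappa}\,dF(r).
$$

**Proof.** It suffices to treat $\kappa=1$. Indeed, $r^{-2}\le1+r^{-2\kappa}$, and the conclusion for $\kappa=1$ exhibits $Jf$ as a function of the same kind, with dimension $k-2$ and measure $(k-2)r^{-2}F$.

By Fubini's theorem and (2.3),

$$
\int_0^Tvf(v)\,dv=\int(k-2)\frac{1-\Omega_{k-2}(Tr)}{r^2}\,dF(r), \tag{A.2}
$$

where the integrand is $T^2/2$ at $r=0$. Average over $T\in[0,S]$ and let $S\to\infty$. The left-hand side tends to $Jf(0)$. The averaged integrand lies between $0$ and $2(k-2)r^{-2}$, and tends to $(k-2)r^{-2}$ for every $r\ge0$.

If $F\ge0$, Fatou's lemma gives $\int r^{-2}\,dF<\infty$. If $\int r^{-2}\,d|F|<\infty$, dominated convergence gives $Jf(0)=(k-2)\int r^{-2}\,dF$. Subtracting (A.2) with $T=t$ completes the proof. ∎

**Proof of Theorem 4.3.** Apply Lemma A.1 to (2.6). At $x=1$ the measure is nonnegative, so $N=\int r^{-2\kappa}\,dM_1$ is finite. Since $|M_x|\le M_1$, the lemma then applies at every $x$ and gives (4.4). Membership in the class follows from (2.1). If $\varphi\not\equiv0$, then $M_1\ne0$, so all the normalizing constants are positive and $I_2^\kappa\varphi=J^\kappa\varphi/(\rho N)$. ∎

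**Proof of Theorem 4.4.** Suppose that $\psi$ is continuous and that the limit defining $J\psi$ is uniform in $x$. Then $J\psi$ is continuous and bounded. A bounded linear operator $B$ on $C[-1,1]$ commutes with Riemann sums and uniform limits. Hence

$$
BJ\psi=JB\psi, \tag{A.3}
$$

and the limit on the right is again uniform in $x$.

Taking $B=I_1$, we move each $I_1$ in $(JI_1)^\kappa\varphi$ to the right. This gives $I_3^\kappa\varphi=J^\kappa I_1^\kappa\varphi$, with all limits uniform. By Theorem 4.2,

$$
I_1^\kappa\varphi=\sum_{n<\kappa}\tilde f_nC_n^\mu+G,\qquad G=\tau\sum_{i=0}^\infty f_iC_{i+\kappa}^\mu\in\mathcal P(\mathbb S^{d-2\kappa}\times\mathbb R^k).
$$

Taking $B=\ell_n(\cdot)\,C_n^\mu$ in (A.3) shows that each $h_n=J^\kappa\tilde f_n$ exists and is continuous and bounded. By subtraction, $J^\kappa G$ exists. Theorem 4.3, applied to $G$, gives

$$
\sum_i g_i^\kappa(0)C_{i+\kappa}^\mu(1)<\infty,\qquad
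J^\kappa G=\tau\rho\sum_i g_i^\kappa\,C_{i+\kappa}^\mu\in\mathcal P(\mathbb S^{d-2\kappa}\times\mathbb R^{k-2\kappa}). \tag{A.4}
$$

Since $h_{i+\kappa}=\tau J^\kappa f_i=\tau\rho\,g_i^\kappa$ by Lemma A.1, this proves (4.5) and (a).

For $n<\kappa$, the function $\tilde f_n$ has the finite signed measure $F=\tau\sum_i(-1)^i\chi_i^{n,\kappa}F_i$, and

$$
\int r^{-2\kappa}\,d|F|\le\tau\sum_i|\chi_i^{n,\kappa}|\,g_i^\kappa(0).
$$

When this sum is finite, Lemma A.1 gives (4.6). For $\kappa=1$ it is finite by (A.4), because $\chi_i^{0,1}=C_{i+1}^\mu(1)$. For any $\kappa$, we have $|\chi_i^{n,\kappa}|\le\Upsilon C_i^\lambda(1)$, which gives the other sufficient condition. ∎

This completes the proof of the main theorem. The remaining arguments concern the supplementary statements.

**Proof of Proposition 4.6.** We insert a truncated series solution into its differential equation and examine the residual, as in the tau method of Lanczos (1938). By (2.5),

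$$
(\Lambda_{i+\kappa}-L_\mu)Q_i=(\Lambda_{i+\kappa}-L_\mu)(Q_i-C_{i+\kappa}^\mu).
$$

The left-hand side has degree less than $\kappa$. The right-hand side is divisible by $(1+x)^{\kappa-1}$, because $Q_i-C_{i+\kappa}^\mu$ is divisible by $(1+x)^\kappa$ and the leading coefficient of $L_\mu$ vanishes at $-1$. Both sides are therefore a constant multiple of $(1+x)^{\kappa-1}$. By (4.1),

$$
(\Lambda_{i+\kappa}-\Lambda_n)\chi_i^{n,\kappa}=c_i\beta_n,\qquad n<\kappa,
$$

for some $c_i$. Now $\beta_{\kappa-1}\ne0$, and (4.3) gives $\chi_i^{\kappa-1,\kappa}=\chi_i^{0,1}=C_{i+1}^{\lambda-1}(1)$. This determines $c_i$ and yields the formula.

The $\Lambda_n$ are strictly increasing. Also, $(1+x)^{\kappa-1}\in\mathcal P(\mathbb S^{d-2\kappa})$ by the Schur product theorem, so $\beta_n\ge0$ by (2.1). This gives the sign. ∎

**Proof of Corollary 4.7.** By Proposition 4.6, $p_n$ and $q_n$ are uniformly convergent sums of nonnegative multiples of the $f_i$, or of the $g_i^\kappa$ in the case of $I_3$. They are thus positive definite, and (a) follows from (2.1).

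If $\varphi$ is even in $x$, then $f_i=0$ for odd $i$, so $\tilde f_n=p_n$ for $n<\kappa$. This proves (b) for $I_1^\kappa\varphi$. Applying Theorem 4.3 to that function proves it for $I_3^\kappa\varphi=J^\kappa I_1^\kappa\varphi$. ∎

**Verification of Example 4.9.** From $C_m^1(\cos\theta)=\sin((m+1)\theta)/\sin\theta$ we get $K_m(-1)=0$ and $\int_{-1}^1|K_m|\le4/m$. By (2.4),

$$
K_m'=\sum_{i\in\{m-1,\,m\}}\frac{2\,C_i^2}{i+2}.
$$

Since $C_i^2(1)=\binom{i+3}{3}$, we have $\|K_m'\|_\infty=K_m'(1)=O(m^2)$. Gaussians are positive definite, so $\varphi$ has the form (2.1).

Because $Je_m=m^3e_m$, the integral of $v|\varphi(u,v)|$ is at most a constant times $\sum_m m^{-1}<\infty$. Hence $I_3\varphi=\sum_m m^{-3}e_mK_m$. The integral of $v|I_3\varphi(u,v)|$ is at most $\sum_m4/m<\infty$, so $I_3^2\varphi$ is defined.

For $\nu=1,2$, Lemma A.1 gives

$$
g_i^\nu=\frac{2\,m^{3\nu-6}}{3(i+2)}\,e_m\qquad\text{for } i\in\{m-1,m\},
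$$

and $g_i^\nu=0$ for all other $i$. As $C_{i+1}^1(1)=i+2$ and $C_{i+2}^0(1)=2/(i+2)$, the conditions (4.8) hold. However, $\chi_i^{1,2}=i+2$, so $\chi_m^{1,2}g_m^2(t)=\frac23e_m(t)\to\frac23$ for every $t$. The terms of (4.6) do not tend to zero. ∎

**Remark A.2.** In Theorem 4.3 it is enough that $J^\kappa\varphi(1,\cdot)$ exist, which is all that the definition of $I_2$ in [LPP] explicitly provides. If $k\ge2\kappa+2$, it is also enough that $N<\infty$.

Indeed, $N$ is finite in both cases. By (A.2), the $j$-th integration converges at $x$ as soon as

$$
\int\Omega_{k-2j}(Tr)\,r^{-2j}\,dM_x(r)\longrightarrow0\qquad(T\to\infty).
$$

For $k-2j\ge2$ this follows by dominated convergence. For $k-2j=1$ we use a classical argument on Rajchman measures. The integral is the Fourier transform of $w\sigma$, where $\sigma$ is the symmetrization of $r^{-2j}M_1$ and $|w|\le1$. By Lemma A.1 at $x=1$, the transform of $\sigma$ vanishes at infinity. So does that of $p\sigma$, for every linear combination $p$ of characters of $\mathbb R$. Such $p$ are dense in $L^1(\sigma)$, so the transform of $w\sigma$ vanishes at infinity too.
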